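# An Accuracy–Information Tradeoff for the Loss Differences of Every Learning Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Loss-difference conditional mutual information (ld-CMI) measures how well the difference between a learner's losses on two candidate records identifies the one it was trained on. Yueksel (2026) proved that accuracy forces this information for linear predictors with a smooth convex loss. We show that neither linearity nor convexity is needed. Take any bounded loss and any model class, in the agnostic or the realizable setting. Let a record consist of $L$ independent entries, from one task or several, over which the loss is averaged. Under two mild size conditions, every learner with expected excess risk at most $\varepsilon$ at the optimal sample size has worst-case ld-CMI $\Omega\big(n\varepsilon^2/(\varepsilon^2+\tau^2+1/L)\big)$ on $n$ records, when its loss differences are observed with noise of standard deviation $\tau$. For $L\ge\varepsilon^{-2}$ this is $\Omega\big(n/(1+(\tau/\varepsilon)^2)\big)$, and every problem has an accurate learner that matches it at all noise levels. The length $\varepsilon^{-2}$ is optimal and does not depend on the data space or the class. We also show that on long records a threshold on the loss identifies, up to a logarithm, as many training records as accuracy requires, however large the training set is. The main tool is a convex-order inequality for the Dirichlet process, which prevents a learner from confining its overfitting to a few records.

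## 1 Introduction

In the supersample experiment of Steinke and Zakynthinou (2020), a learner is trained on one record from each of $n$ pairs, chosen by hidden fair bits $U$. What an observer can infer about $U$ bounds the generalization gap, and it also measures membership leakage. The observer may see the model, its losses on the candidates, or only the difference of the two losses in each pair. The last choice gives the ld-CMI of Wang and Mao (2023). It carries the least information, so a lower bound for it applies to all three observers.

Known lower bounds for all accurate learners are proved on particular instances (Table 1). Yueksel (2026) obtained one for noisy loss differences: for linear predictors on a high-dimensional sign cube, the information at noise level $\tau$ has order $n/(1+(\tau/\varepsilon)^2)$. That proof uses the slope of the link, the geometry of the parameter set and operator norms of the data matrix. Is the tradeoff a property of that geometry, or of learning in general?

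**Table 1: Problems on Which Accuracy Is Known to Force Leakage.**

| Work | Observation | Problem |
|---|---|---|
| Attias et al. (2024) | model | linear and quadratic losses on the sign cube |
| Voitovych et al. (2025) | model, read by a tracer | linear losses in $\ell_p$ geometries |
| Feldman, Lyu and Talwar (2026) | model | mean estimation, selection, PCA |
| Yueksel (2026) | noisy loss differences | linear predictors with a smooth convex link, sign cube |
| This paper | noisy loss differences | every bounded loss and model class, records of $L\ge\varepsilon^{-2}$ entries |

We show that the tradeoff is general. We assume only that accuracy is distribution-free and that the loss of a record is an average over $L$ independent entries. The entries may be examples of a single arbitrary problem, such as the contributions of one user. They may also belong to different tasks, such as the coordinates of a sign vector. Let $X$ be the vector of loss differences, $\widetilde Z$ the candidates and $G$ standard Gaussian noise. At the optimal sample size and for $L\ge\varepsilon^{-2}$,

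$$\inf_{\varepsilon\text{-accurate learners}}\ \sup_D\ I_D(X+\tau G;U\mid\widetilde Z)=\Theta\Big(\frac n{1+(\tau/\varepsilon)^2}\Big)\qquad(\tau\ge0),\tag{1}$$

and the same holds for the summed information of the individual pairs. The problem enters only through its sample complexity.

The paper contains the following results.

- The tradeoff (1), with a lower half for every record length (Theorem 3).
- Consequences for every problem (Section 4). On long records, range-scaled ld-CMI bounds do not vanish, and one loss query per record identifies training records at every sample size. Private learning has a lower bound in terms of the non-private sample complexity.
- A proof that uses no geometry (Section 5). Its main step is a *spread inequality*: up to controlled errors, no set of records carries more than a fixed fraction, less than one, of the total gap.
- Necessity (Section 6) of the record length, of the distribution-free family and of the bound on the sample size.

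### 1.1 Related Work

Limits of information-based generalization bounds in convex optimization were found by Livni (2023), Haghifam et al. (2023) and Attias et al. (2024). Memorization is known to be necessary in long-tailed and clustered models (Feldman, 2020; Brown et al., 2021) and in high-dimensional regression (Cheng et al., 2022). Nikolaou (2026) bounds loss-based CMI from below on rare examples. Levi and Dagan (2026) turn membership attacks into reconstruction attacks, and remark that convex optimization is the only learning setting in which they know attacks of the required strength against every learner.

Our argument descends from fingerprinting (Bun et al., 2014). On a two-point space our prior is the beta prior of Steinke and Ullman (2017). The plan of converting a signed mean and an energy into information is taken from Yueksel (2026). Running a learner on a resample to obtain an approximate empirical minimizer is an idea of Shalev-Shwartz et al. (2010). The loss-threshold attack is that of Yeom et al. (2018).

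## 2 Setting

We measure information in bits. A *problem* has a measurable set $\Theta$ of models and $d\ge1$ tasks. Task $j$ has a standard Borel space $\mathcal Z_j$ and a jointly measurable loss $f_j:\Theta\times\mathcal Z_j\to[0,1]$. The tasks may share parameters in any way, and $d=1$ is the general setting of statistical learning. A *law* is a tuple $D=(D_1,\dots,D_d)$ of probability measures. Its risk and optimal risk are

$$F_D(\theta)=\frac1d\sum_{j=1}^d\int f_j(\theta,z)\,D_j(dz),\qquad F^*(D)=\inf_{\theta\in\Theta}F_D(\theta).$$

For measurability, we assume that one countable subset of $\Theta$ gives the same infimum for every $D$. The risk is affine in $D$, and $F^*$ is concave.

**Assumption 1 (Distribution-free family).** There is a collection of tuples $(T_1,\dots,T_d)$ of measurable sets, and the *family* consists of all laws such that, for some tuple, $D_j(T_j)=1$ for every $j$.

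The single tuple $(\mathcal Z_1,\dots,\mathcal Z_d)$ gives agnostic learning. The graphs of the target functions give realizable learning. In the realizable case $F^*=0$, so $\Theta$ may be enlarged to cover improper learners.

A *record* consists of $k$ independent draws from each $D_j$, so it has $L=dk$ independent *entries*. Its loss $f(\theta,Z)$ is the average loss of its entries. A *learner* maps $n$ independent records and an independent seed measurably to $\hat\theta\in\Theta$. It thus sees $N=nk$ entries per task. It is *$\varepsilon$-accurate* if $\mathbb EF_D(\hat\theta)-F^*(D)\le\varepsilon$ at every law of the family. The *sample complexity* $N_\varepsilon$ is the least number of entries per task with which some learner is $\varepsilon$-accurate. It does not depend on $k$.

The supersample $\widetilde Z=(Z_{0,i},Z_{1,i})_{i\le n}$ consists of $2n$ independent records. Independent fair bits $U_i$ select the training records $Z_i^{\rm tr}=Z_{U_i,i}$. The others, $Z_i^{\rm gh}=Z_{1-U_i,i}$, are the ghosts. Put $\sigma_i=1-2U_i$.

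**Definition 2 (Release).** Let $X_i=f(\hat\theta,Z_{1,i})-f(\hat\theta,Z_{0,i})$ and $Y=X+\tau G$, where $G\sim\mathcal N(0,I_n)$ is independent of everything else. The three information measures are

$$\mathcal I^{\rm ind}=\sum_iI(Y_i;U_i),\qquad\mathcal I^{\rm joint}=I(Y;U),\qquad\mathcal I^{\rm cand}=I(Y;U\mid\widetilde Z).$$

We write $\mathcal Q_D$ for any one of them at the law $D$.

Independence of the bits and data processing give

$$\mathcal I^{\rm ind}\le\mathcal I^{\rm joint}\le\mathcal I^{\rm cand}\le I(\hat\theta;U\mid\widetilde Z)\le n.\tag{2}$$

The summed ld-CMI $\sum_iI(Y_i;U_i\mid\widetilde Z)$ also lies between $\mathcal I^{\rm ind}$ and $\mathcal I^{\rm cand}$ (Yueksel, 2026, Section 2). The generalization gap is $\mathrm{gen}_D=n^{-1}\sum_i\mathbb E\,\sigma_iX_i$.

## 3 Main result

Throughout, $C_0=10^7$. We have not optimized any constant.

**Theorem 3 (Two-sided tradeoff for every problem).** For every $\lambda\ge1$ there are $c_1>0$ and $C_1\ge C_0$, depending only on $\lambda$, such that the following holds for every problem and family satisfying Assumption 1. Let $\varepsilon>0$, and suppose that

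$$N\ge C_1\ln(3d),\qquad nL\ge C_1\varepsilon^{-2}.\tag{3}$$

(a) If $N\le\lambda N_{C_0\varepsilon}$, then every $\varepsilon$-accurate learner satisfies, for each $\mathcal Q$ and every $\tau\ge0$,

$$\sup_D\mathcal Q_D\ \ge\ c_1\,\frac{n\,\varepsilon^2}{\varepsilon^2+\tau^2+1/L},$$

where the supremum is over the family.

(b) If $N\ge C_0N_{\varepsilon/10}$, then some $\varepsilon$-accurate learner satisfies, at every law of the family, for each $\mathcal Q$ and every $\tau\ge0$,

$$|\mathrm{gen}_D|\le2\varepsilon,\qquad\mathcal Q_D\ \le\ 4\,\frac{n\,(\varepsilon^2+1/L)}{\varepsilon^2+\tau^2+1/L}.$$

When both parts apply and $L\ge\varepsilon^{-2}$, they give (1) with the constants $c_1/2$ and $8$.

We call the range $C_0N_{\varepsilon/10}\le N\le\lambda N_{C_0\varepsilon}$ the *optimal sample size*. If $N_\varepsilon$ has the order of a power of $1/\varepsilon$, this range is nonempty for a fixed $\lambda$ and all small $\varepsilon$. Part (a) needs only the upper limit, so it also covers exactly minimax learners.

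The first condition in (3) allows exponentially many tasks. The second asks for $C_1\varepsilon^{-2}$ entries in the whole training set. When it fails, the bound in (a) is only $O(1)$ bits. Part (a) holds for any independent centred noise of variance $\tau^2$.

**Three Examples.**

1. *One classifier.* Let $d=1$, and let $\Theta$ be any binary class of large VC dimension $d_{\rm VC}$, such as a neural architecture, with the zero–one loss. Then $N_\varepsilon\asymp d_{\rm VC}/\varepsilon^2$. With records of $k\asymp\varepsilon^{-2}$ examples, learning takes $n\asymp d_{\rm VC}$ records, and the loss differences of every sample-optimal learner carry $\Omega(n)$ bits at some law.
2. *Many classifiers.* Let $k=1$, and give each of $d\asymp\varepsilon^{-2}$ tasks its own classifier from such a class. Now $n\asymp d_{\rm VC}/\varepsilon^2$, and the information is again $\Omega(n)$ bits.
3. *Coins.* Let $\mathcal Z_j=\{0,1\}$, $\Theta=\{0,1\}^d$ and $f_j(\theta,z)=\mathbf 1\{\theta_j\ne z\}$. For $k=1$ this is a linear loss on the sign cube, with $n\asymp\varepsilon^{-2}$. The condition $L\ge\varepsilon^{-2}$ becomes the condition $d\gtrsim n$ of earlier work.

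## 4 What the tradeoff means for ld-CMI bounds, membership inference and privacy

Some consequences hold at every sample size. They use the quantities

$$m=\Big\lfloor\frac{N_{C_0\varepsilon}}{2\cdot10^4}\Big\rfloor,\qquad\kappa=\frac m{16\ln(eN/m)},\qquad s=\frac\kappa k,\qquad\gamma=\frac{s\varepsilon}n,\tag{4}$$

and the conditions

$$m\ge1,\qquad\kappa\ge C_0\ln(3d),\qquad d\kappa\varepsilon^2\ge1.\tag{5}$$

An $\varepsilon$-accurate learner has $N\ge m$, so $s\le n/16$. Up to a constant and a logarithm, $s$ is the number of records needed for accuracy $C_0\varepsilon$.

**Corollary 4.** Let the learner be $\varepsilon$-accurate.

(i) Under the hypotheses of Theorem 3(a) with $L\ge\varepsilon^{-2}$, some law of the family has $n^{-1}\sum_i\sqrt{I(X_i;U_i)}\ge c_1/4$.

(ii) Assume (5) and $L\gamma^2\ge1$. Flag a record $Z$ when $f(\hat\theta,Z)<F_D(\hat\theta)-\gamma$. A fresh record is flagged with probability at most $e^{-2L\gamma^2}$. At some law of the family, more than $s$ training records are flagged with probability at least $1/8$.

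(iii) Assume (5). If the learner is $(\varepsilon_{\rm DP},\delta)$-differentially private for the replacement of one record, then $\sinh\varepsilon_{\rm DP}\ge2\sqrt L\,(\gamma-2\delta)$.

The proof is in Appendix B. Wang and Mao (2023) bound the gap by a multiple of the average in (i). That bound therefore stays above a constant even for the learner of Theorem 3(b), whose gap is at most $2\varepsilon$.

The attack in (ii) needs one loss value per record and the mean test loss of the model. Its recall is optimal up to the logarithm and the constants, because a learner may discard all but $\lceil N_\varepsilon/k\rceil$ records.

By (iii), a private learner with $\varepsilon_{\rm DP}\le1$ and $\delta\le\gamma/4$ needs $N\gtrsim\varepsilon N_{C_0\varepsilon}\sqrt L/\varepsilon_{\rm DP}$, up to the logarithm in (4). For coins with $k=1$ this is the familiar fingerprinting bound $\sqrt d/(\varepsilon\,\varepsilon_{\rm DP})$.

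## 5 Proof of Theorem 3: an urn, a spread inequality and a one-sided transfer

### 5.1 Architecture and the Prior

We draw the data law from a Dirichlet process around a base law $B$. A sample from it can be simulated with few draws from $B$, so the learner cannot be accurate at every $B$. Conjugacy turns this error into a generalization gap.

A gap of order $\varepsilon$ does not by itself give $\Omega(n)$ bits, since it could come from $\varepsilon n$ badly overfitted records. The spread inequality excludes this. It bounds the mean and the positive energy of the clipped loss differences, and a transfer lemma converts these into information.

The Dirichlet process $\mathrm{DP}(\kappa,B)$ is the law of the random measure $\sum_\alpha x_\alpha\delta_{y_\alpha}/\sum_\alpha x_\alpha$. Here $(x_\alpha)$ is a Poisson process on $(0,\infty)$ with intensity $\kappa x^{-1}e^{-x}dx$, and the locations $y_\alpha$ are independent draws from $B$. Let $z_1,z_2,\dots$ be conditionally independent draws from this measure. We use three classical facts.

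- **Conjugacy** (Ferguson, 1973). The process has mean $B$. Given $z_1,\dots,z_h$, its law is $\mathrm{DP}\big(\kappa+h,\ (\kappa B+\sum_{l\le h}\delta_{z_l})/(\kappa+h)\big)$.
- **The urn** (Blackwell and MacQueen, 1973). Marginally, $z_l$ is a fresh draw from $B$ with probability $\kappa/(\kappa+l-1)$. Otherwise it copies a uniformly chosen earlier draw. These choices are independent.
- **The Ewens law** (Ewens, 1972; Antoniak, 1974). Group the indices in $[h]$ that descend from the same fresh draw. The resulting partition is exchangeable. The probability that it has $c_r$ blocks of size $r$ for each $r$, where $\sum_rrc_r=h$, is proportional to $\prod_r(\kappa/r)^{c_r}/c_r!$.

For a law $B$ of the family, the prior $\Pi_B$ draws $D_j\sim\mathrm{DP}(\kappa,B_j)$ independently over the tasks. By Assumption 1, $D$ lies in the family almost surely. Put $\mu=\mathbb E_{\Pi_B}F^*(D)$. By Jensen's inequality, $\mu\le F^*(B)$.

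### 5.2 The Transfer Lemma

The following variant of the fair-bit inequality needs the energy of the positive part only.

**Lemma 5 (One-sided transfer).** Let $\psi$ be bounded and measurable, and put $W_i=\sigma_i\psi(Y_i)$. Suppose that, on average over a prior on the family, $\sum_i\mathbb EW_i\ge M>0$ and $\sum_i\mathbb E(W_i)_+^2\le V$. Then $\sup_D\mathcal I^{\rm ind}_D\ge M^2/(4\ln2\;V)$.

*Proof.* Fix $D$ and $i$, and let $b=\mathbb E[\sigma_i\mid Y_i]\operatorname{sign}\psi(Y_i)$. Pinsker's inequality gives $\mathbb Eb^2\le2\ln2\,I(Y_i;U_i)$. Also,

$$\mathbb E[W_i\mid Y_i]=b\,|\psi(Y_i)|,\qquad\mathbb E[(W_i)_+^2\mid Y_i]=\tfrac{1+b}2\,\psi(Y_i)^2.$$

Discarding the event $b\le0$ and applying Cauchy–Schwarz,

$$\mathbb EW_i\le\big(\mathbb Eb^2\cdot2\,\mathbb E(W_i)_+^2\big)^{1/2}\le\big(4\ln2\,I(Y_i;U_i)\,\mathbb E(W_i)_+^2\big)^{1/2}.$$

Sum over $i$ using Cauchy–Schwarz, bound $\mathcal I_D^{\rm ind}$ by its supremum, and average over the prior using concavity of the square root. ∎

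### 5.3 The Spread Inequality

Let $a=1/40000$. Under $\Pi_B$, define

$$g_i=F_D(\hat\theta)-f(\hat\theta,Z_i^{\rm tr}),\qquad R=F_B(\hat\theta)-\mu,\qquad\mathcal E=F_D(\hat\theta)-F^*(D)+|F^*(D)-\mu|.$$

So $g_i$ is the amount by which record $i$ is overfitted. Note that $R\ge0$ and $\mathcal E\ge|F_D(\hat\theta)-\mu|$. A centred variable $\Xi$ has *variance proxy* $v$ if $\mathbb Ee^{\beta\Xi}\le e^{\beta^2v/2}$ for all real $\beta$.

**Proposition 6 (Spread).** Let the learner be $\varepsilon$-accurate, take $\kappa$ and $s$ from (4), and assume (5). There is a law $B$ of the family such that, under $\Pi_B$,

$$\mathbb P(aR>50\varepsilon)\ge\tfrac14,\qquad\mathbb E\,\mathcal E\le2\varepsilon,\tag{6}$$

and, almost surely,

$$\sum_{i=1}^ng_i\ \ge\ sR-s\mathcal E+\xi,\tag{7}$$

$$\sum_{i\in J}g_i\ \le\ (1-a)\,sR+|J|\,\mathcal E+\Xi_J\qquad\text{for all }J\subseteq[n].\tag{8}$$

Here $\xi$ is centred with $\mathbb E|\xi|\le\sqrt{n/L}$, and $\Xi_J$ is centred with variance proxy $|J|(s+|J|)/(4sL)$.

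The factor $1-a$ is the essential point. Subtracting (8) from (7) leaves $asR$, up to the error terms, on the records outside $J$, however $J$ is chosen.

The proof uses three lemmas, proved in Appendix A. In the first two, $\kappa>0$ and $B$ are arbitrary, and $z_{j,1},z_{j,2},\dots$ are draws from $D_j$ under $\Pi_B$.

**Lemma 7 (Extrapolated posterior means).** The inequality $\mathbb EF^*(Q)\ge\mu$ holds in each of the following cases.

(i) $Q_j=B_j+\frac2\kappa\sum_{l\le h_j}(\delta_{z_{j,l}}-B_j)$, where $h_j\le10^{-4}\kappa$. Here the $z_{j,l}$ may also be replaced by independent draws from $B_j$.

(ii) $Q_j=\dfrac{(1-a)\kappa B_j+\sum_{l\le h}\delta_{z_{j,l}}}{(1-a)\kappa+h}$, where $\kappa\ge1/a$ and $h\ge0$ is arbitrary.

With $a=0$, part (ii) would be Jensen's inequality for the posterior mean. The lemma says that the inequality survives when the weight of the base law is reduced by a fixed fraction.

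**Lemma 8 (Concentration in the urn).** Let $\Phi$ be a function of $h$ draws from each task that changes by at most $c$ when one draw changes. Then $\Phi-\mathbb E\Phi$ has variance proxy $dc^2h(\kappa+h)/(4\kappa)$. Moreover, $\operatorname{Var}F^*(D)\le1/(4d\kappa)$.

If $\hat\theta$ is computed from $h$ draws per task and $\bar D$ is the posterior mean given these draws, then $F_D(\hat\theta)-F_{\bar D}(\hat\theta)$ is centred, with variance at most $1/(4d(\kappa+h))$.

**Lemma 9 (Resampling).** Let $dm\eta^2\ge1$. Suppose that a learner with $m$ entries per task has excess risk at most $\eta$ with probability at least $1/2$, at every law of the family. Then some learner with $10^4m$ entries per task satisfies, at every law of the family,

$$\|F_D(\hat\theta)-F^*(D)\|_2\le5\eta,\qquad\|F_P(\hat\theta)-F^*(D)\|_2\le3\eta.$$

Here $P$ is the empirical law of its input and $\|\cdot\|_2$ is the $L^2$ norm.

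We now prove Proposition 6.

**Step 1: The Urn Uses Few Fresh Draws.** Let $\eta=C_0\varepsilon/5=50\varepsilon/a$. By (5), $dm\eta^2\ge1$. No learner with $m$ entries per task has excess risk at most $\eta$ with probability at least $1/2$ at every law. Otherwise Lemma 9 would give a $C_0\varepsilon$-accurate learner with $10^4m<N_{C_0\varepsilon}$ entries per task.

Under $\Pi_B$, the training set consists of $d$ independent urns of length $N$. The number $K_j$ of fresh draws in urn $j$ is a sum of independent indicators. With $\Lambda=\ln(eN/m)\ge1$,

$$\mathbb EK_j\le1+\kappa\ln(1+N/\kappa)\le1+\frac m{16\Lambda}\ln\frac{17\Lambda N}m\le1+\frac{3m}{16}\le\frac m3.$$

Hence $\mathbb P(K_j>m)\le2^{-m}\mathbb E2^{K_j}\le2^{-m}e^{m/3}\le e^{-m/3}$. By (5), the event $\mathcal A=\{\max_jK_j\le m\}$ has probability at least $1/2$.

The pattern of fresh draws and copies does not depend on $B$. So the following is a learner with $m$ entries per task: sample the pattern conditionally on $\mathcal A$, use the given entries as the fresh draws, and run the original learner. By the first paragraph, there is a law $B$ of the family at which its excess risk exceeds $\eta$ with probability more than $1/2$. As $R\ge F_B(\hat\theta)-F^*(B)$, this gives $\mathbb P(R>\eta)\ge1/4$ under $\Pi_B$.

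Accuracy, Lemma 8 and (5) give $\mathbb E\,\mathcal E\le\varepsilon+1/(2\sqrt{d\kappa})\le2\varepsilon$. This proves (6).

**Step 2: The Total Gap.** Let $P_i$ be the empirical law of the entries of $Z_i^{\rm tr}$, so that $f(\theta,Z_i^{\rm tr})=F_{P_i}(\theta)$. By conjugacy, the posterior mean is $\bar D=(sB+\sum_iP_i)/(s+n)$. Therefore

$$\sum_ig_i=s\big(F_B(\hat\theta)-F_D(\hat\theta)\big)+\xi,\qquad\xi=(s+n)\big(F_D(\hat\theta)-F_{\bar D}(\hat\theta)\big).$$

Since $F_B(\hat\theta)-F_D(\hat\theta)\ge R-\mathcal E$, this gives (7). By Lemma 8, $\xi$ is centred and $\mathbb E\xi^2\le(s+n)/(4L)\le n/L$.

**Step 3: The Gap on a Subset.** For $J\subseteq[n]$, let

$$\Phi_J=\inf_{\theta\in\Theta}\Big\{(1-a)sF_B(\theta)+\sum_{i\in J}f(\theta,Z_i^{\rm tr})\Big\},\qquad\Xi_J=\mathbb E\Phi_J-\Phi_J.$$

By exchangeability, Lemma 7(ii) applies with $h=|J|k$. It gives $\mathbb E\Phi_J\ge((1-a)s+|J|)\mu$. Evaluating the expression in braces at $\hat\theta$,

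$$(1-a)sF_B(\hat\theta)+\sum_{i\in J}f(\hat\theta,Z_i^{\rm tr})\ \ge\ \big((1-a)s+|J|\big)\mu-\Xi_J.$$

This rearranges to $\sum_{i\in J}g_i\le(1-a)sR+|J|(F_D(\hat\theta)-\mu)+\Xi_J$, which implies (8). Changing one entry changes $\Phi_J$ by at most $1/L$, so Lemma 8 gives the stated variance proxy. ∎

### 5.4 Assembly

**Preliminaries for the Lower Half.** Let $\rho=n/s=N/\kappa\ge16$. If $C_1\ge4\cdot10^4\lambda$, the hypotheses of Theorem 3(a) give $m\ge N/(4\cdot10^4\lambda)$. So $\rho\le\rho_\lambda$ for a constant $\rho_\lambda$ that depends only on $\lambda$. If also $C_1\ge\max\{C_0\rho_\lambda,\rho_\lambda^2\}$, then (3) implies (5) and $\sqrt{n/L}\le s\varepsilon$. Take $B$ from Proposition 6. All expectations below are under $\Pi_B$.

Put $v=\rho/(2L)$, so that $\Xi_J$ has variance proxy $|J|v$. For $u>0$, let

$$H(u)=\mathbb E\max_{J\subseteq[n]}\big(\Xi_J-u|J|\big).$$

The maximum is nonnegative, because $\Xi_\emptyset=0$. Jensen's inequality with $\beta=u/v$ gives

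$$H(u)\le\frac1\beta\ln\sum_Je^{|J|(\beta^2v/2-\beta u)}=\frac{nv}u\ln\big(1+e^{-u^2/(2v)}\big)\le\frac{nv}u\,e^{-u^2/(2v)}.\tag{9}$$

Comparing (7) with (8) at $J=[n]$ and taking expectations,

$$as\,\mathbb ER\le(s+n)\,\mathbb E\,\mathcal E\le4n\varepsilon.\tag{10}$$

Next we choose a clipping level. Put $w^2=\varepsilon^2+\tau^2+1/L$, $t_0=\rho^2w^2/\varepsilon$ and $\ell=\lceil12\rho\rceil$. Since $\sum_{l=1}^\ell2^{l-1}t_0\,\mathbb P(\mathcal E>2^lt_0)\le\mathbb E\,\mathcal E\le2\varepsilon$, some $t\in[2t_0,2^\ell t_0]$ satisfies

$$3nt\,\mathbb P(\mathcal E>t)\le s\varepsilon.\tag{11}$$

Let $\psi$ be clipping to $[-3t,3t]$. Then $W_i=\sigma_i\psi(Y_i)=\psi(g_i+\nu_i)$, where

$$\nu_i=f(\hat\theta,Z_i^{\rm gh})-F_D(\hat\theta)+\tau\sigma_iG_i.$$

Given $D$, the training set and the seed, $\nu_i$ has mean zero and second moment at most $w^2$.

**The Signed Mean.** We always have $W_i\ge-3t$ and $W_i\ge\min\{g_i,2t\}+\min\{\nu_i,t\}$. Because $(x-t)_+\le x^2/(4t)$, the conditional mean of $\min\{\nu_i,t\}$ is at least $-w^2/(4t)$.

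On the event $\mathcal E\le t$, apply (7) and (8) with $J=\{i:g_i>2t\}$:

$$\sum_i\min\{g_i,2t\}=\sum_ig_i-\sum_{i\in J}g_i+2t|J|\ \ge\ asR-s\mathcal E-|\xi|-\big(\Xi_J-t|J|\big).$$

On the complement, use $W_i\ge-3t$. Together,

$$\sum_i\mathbb EW_i\ \ge\ as\,\mathbb E\big[R\,\mathbf 1\{\mathcal E\le t\}\big]-2s\varepsilon-\mathbb E|\xi|-H(t)-\frac{nw^2}{4t}-3nt\,\mathbb P(\mathcal E>t).$$

Since $t\ge512\varepsilon$, we have $\mathbb P(\mathcal E>t)\le1/256$, so by (6) the first term is at least $12s\varepsilon$. Each of the last four terms is at most $s\varepsilon$. This follows, in order, from $\sqrt{n/L}\le s\varepsilon$, from (9) with $t\ge\rho^2/(L\varepsilon)$, from $t\ge t_0$, and from (11). Hence $\sum_i\mathbb EW_i\ge s\varepsilon$.

**The Positive Energy.** Let $r_i=\min\{(g_i-\sqrt v)_+,3t\}$. Then

$$(W_i)_+\le r_i+\sqrt v+|\nu_i|,\qquad r_i^2\le2\int_{\sqrt v}^{\sqrt v+3t}(g_i-u)_+\,du.$$

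By (8) with $J=\{i:g_i>u\}$, and by (10),

$$\mathbb E\sum_i(g_i-u)_+\le s\,\mathbb ER+n\,\mathbb E\,\mathcal E+H(u)\le\frac{5n\varepsilon}a+H(u).$$

By (9), $\int_{\sqrt v}^\infty H(u)\,du\le nv$. Both $v$ and $w^2$ are at most $t\varepsilon$, so

$$\sum_i\mathbb E(W_i)_+^2\le3\Big(\frac{30\,nt\varepsilon}a+3nv+nw^2\Big)\le\frac{100\,nt\varepsilon}a\le\frac{100\cdot2^\ell\rho^2}a\,nw^2.$$

Lemma 5 now gives

$$\sup_D\mathcal I_D^{\rm ind}\ \ge\ \frac a{400\ln2\cdot2^\ell\rho^4}\cdot\frac{n\varepsilon^2}{w^2}.$$

With $\rho\le\rho_\lambda$ and (2), this proves Theorem 3(a).

**The Upper Half.** Let $\eta=\varepsilon/5$ and $m'=\lfloor N/10^4\rfloor$. The hypotheses give $m'\ge N_{\varepsilon/10}$ and $dm'\eta^2\ge1$. By Markov's inequality, some learner with $m'$ entries per task has excess risk at most $\eta$ with probability at least $1/2$, so Lemma 9 applies.

Our learner permutes the $N$ entries of each task uniformly, independently over the tasks. It then runs the learner of Lemma 9 on the first $10^4m'$ entries of each task. It is $\varepsilon$-accurate. Let $\widehat D$ be the empirical law of the whole training set. The unused entries are independent of $\hat\theta$, so

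$$\|F_D(\hat\theta)-F_{\widehat D}(\hat\theta)\|_2\le8\eta+\frac1{2\sqrt{dN}}\le2\varepsilon.$$

In particular $|\mathrm{gen}_D|\le2\varepsilon$.

The permutations are independent of the permuted arrays. Given these arrays and $\hat\theta$, record $i$ therefore consists of $k$ entries drawn without replacement from each array, independently over the tasks. Its loss has conditional mean $F_{\widehat D}(\hat\theta)$ and variance at most $1/(4L)$. The loss of the ghost is conditionally independent of it, with mean $F_D(\hat\theta)$ and variance at most $1/(4L)$. So $\mathbb EX_i^2\le4y$, where $y=\varepsilon^2+1/L$.

For $\tau>0$, the capacity bound for the Gaussian channel and (2) give

$$\mathcal I^{\rm cand}\le n\min\Big\{1,\tfrac12\log_2\big(1+4y/\tau^2\big)\Big\}\le n\min\{1,3y/\tau^2\}\le\frac{4ny}{y+\tau^2}.$$

At $\tau=0$ the claim follows from (2). This proves Theorem 3(b). ∎

## 6 The hypotheses cannot be dropped

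**Proposition 10 (Record length).** For the coin problem with $N\asymp\varepsilon^{-2}$, every learner has $\mathcal Q_D=O(\min\{n,nL\varepsilon^2\})$ at every law. So at $\tau=0$ the lower bound of Theorem 3(a) has the optimal order for every $L$, and $\Omega(n)$ bits require $L\gtrsim\varepsilon^{-2}$.

*Proof.* The output takes $2^d$ values, so (2) gives $\mathcal Q_D\le\min\{n,d\}$, and $d=nL/N\asymp nL\varepsilon^2$. This is the sample size of Theorem 3(a), because $N_\varepsilon\asymp\varepsilon^{-2}$ for small $\varepsilon$, uniformly in $d$. Indeed, majority vote attains that order, and the usual two-point bound with independent biases matches it. ∎

**Proposition 11 (The family).** Theorem 3(a) is false without Assumption 1.

*Proof.* Let $d=1$, and let $\Theta=\mathbb F_2^r$ be the parities with the zero–one loss. Restrict the family to uniform inputs labelled by a parity. Fix $k$ and $\varepsilon<3/(8C_0)$. Let $N=2r$, with $r\to\infty$ along multiples of $k$.

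A wrong parity has risk $1/2$, and $r-2$ examples leave at least four parities consistent. So $N_{C_0\varepsilon}\ge r-1$. With $2r$ examples, Gaussian elimination fails with probability at most $2^{-r}$. It is therefore $\varepsilon$-accurate for large $r$, and the other hypotheses hold with $\lambda=3$.

When elimination succeeds, $X=0$. Given $\widetilde Z$, the release takes at most $2^n$ values. Hence $\mathcal Q_D\le\mathrm h_2(2^{-r})+n2^{-r}\to0$, where $\mathrm h_2$ is the binary entropy. ∎

*Remark (Sample size).* A learner that reads only $\lceil N_\varepsilon/k\rceil$ records reveals at most that many bits. A lower bound of order $n$ therefore needs $n=O(\lceil N_\varepsilon/k\rceil)$. Corollary 4(ii) describes what remains at larger sample sizes.

## 7 Limitations and outlook

The entries of a record must be independent, and the loss must be their average. In particular, the results of Yueksel (2026) for nonlinear links and for the Euclidean ball are not special cases of Theorem 3. The upper half there holds for every accurate learner, whereas ours holds for one learner, which need not be efficient. Our benchmark is the best model in $\Theta$, so improper agnostic learners are not covered.

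The lower bounds concern the worst law of the family. The constants are very far apart: the choice of clipping level in (11) makes $c_1$ exponentially small in $\rho_\lambda$, so the theorem determines orders only. Two natural next steps are to replace $1/L$ by the actual variance of the loss, which is smaller in problems with fast rates, and to allow dependent entries, as in text.

### AI use statement

An AI system produced the results, proofs and text of this paper. The proofs have not been machine-checked.

## References

- Antoniak, C. (1974). Mixtures of Dirichlet processes with applications to Bayesian nonparametric problems. *Ann. Statist.* 2.
- Arratia, R., Barbour, A. D., Tavaré, S. (2003). *Logarithmic Combinatorial Structures.* EMS.
- Attias, I., Dziugaite, G. K., Haghifam, M., Livni, R., Roy, D. M. (2024). Information complexity of stochastic convex optimization. *ICML*.
- Blackwell, D., MacQueen, J. (1973). Ferguson distributions via Pólya urn schemes. *Ann. Statist.* 1.
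- Brown, G., Bun, M., Feldman, V., Smith, A., Talwar, K. (2021). When is memorization of irrelevant training data necessary for high-accuracy learning? *STOC*.
- Bun, M., Ullman, J., Vadhan, S. (2014). Fingerprinting codes and the price of approximate differential privacy. *STOC*.
- Cheng, C., Duchi, J., Kuditipudi, R. (2022). Memorize to generalize. *COLT*.
- Ewens, W. (1972). The sampling theory of selectively neutral alleles. *Theor. Popul. Biol.* 3.
- Feldman, V. (2020). Does learning require memorization? A short tale about a long tail. *STOC*.
- Feldman, V., Lyu, X., Talwar, K. (2026). Lower bounds for memorization, privacy and replicability from not-so-strong data processing inequalities. arXiv:2612.46744.
- Ferguson, T. (1973). A Bayesian analysis of some nonparametric problems. *Ann. Statist.* 1.
- Haghifam, M., Rodríguez-Gálvez, B., Thobaben, R., Skoglund, M., Roy, D. M., Dziugaite, G. K. (2023). Limitations of information-theoretic generalization bounds for gradient descent methods in stochastic convex optimization. *ALT*.
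- Levi, A., Dagan, Y. (2026). A theoretical reduction from membership inference to reconstruction attacks against learners. arXiv:2611.11680.
- Livni, R. (2023). Information theoretic lower bounds for information theoretic upper bounds. *NeurIPS*.
- Marchal, O., Arbel, J. (2017). On the sub-Gaussianity of the Beta and Dirichlet distributions. *Electron. Commun. Probab.* 22.
- Nikolaou, N. (2026). Data-dependency profiles of learning algorithms and two ways to forget your training set. arXiv:2612.00583.
- Shalev-Shwartz, S., Shamir, O., Srebro, N., Sridharan, K. (2010). Learnability, stability and uniform convergence. *JMLR* 11.
- Steinke, T., Ullman, J. (2017). Tight lower bounds for differentially private selection. *FOCS*.
- Steinke, T., Zakynthinou, L. (2020). Reasoning about generalization via conditional mutual information. *COLT*.
- Voitovych, S., Haghifam, M., Attias, I., Dziugaite, G. K., Livni, R., Roy, D. M. (2025). On traceability in $\ell_p$ stochastic convex optimization. arXiv:2502.17384.
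- Wang, Z., Mao, Y. (2023). Tighter information-theoretic generalization bounds from supersamples. *ICML*.
- Yeom, S., Giacomelli, I., Fredrikson, M., Jha, S. (2018). Privacy risk in machine learning: analyzing the connection to overfitting. *CSF*.
- Yueksel, H. (2026). An accuracy–information tradeoff for loss-difference conditional mutual information. arXiv:2610.09206.

## A Probability tools

### A.1 Proof of Lemma 7

For random probability measures on one space, write $Q\preceq D$ if $\mathbb E\Phi(Q)\ge\mathbb E\Phi(D)$ for every functional $\Phi(P)=\inf_{l\in\mathbb N}\int\varphi_l\,dP$ with uniformly bounded measurable $\varphi_l$. As a function of one coordinate, $F^*$ has this form. The tasks are independent, so we may replace one coordinate at a time. It thus suffices to prove $Q\preceq D$ for a single task, with $D\sim\mathrm{DP}(\kappa,B)$.

The relation $\preceq$ is transitive, and it obeys three rules.

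1. A conditional mean of $D$ is $\preceq D$, by Jensen's inequality. In particular, $B\preceq D$.
2. A fixed convex combination of measures that are each $\preceq D$ is $\preceq D$, by concavity.
3. If the $y_b$ are independent draws from $B$, $0\le u_b\le p_b$ and $\sum_bp_b\le1$, then
$$B+\sum_bu_b(\delta_{y_b}-B)\preceq B+\sum_bp_b(\delta_{y_b}-B).$$

For rule 3, the expectation of $\Phi$ is concave in each weight. By Jensen's inequality it is largest when that weight is zero, so it is nonincreasing in the weight.

**Part (i).** We construct an urn sample that is coupled to $D$ but falls on unusually heavy atoms. The construction uses the Poisson representation of the Ewens law (Arratia et al., 2003). We may assume $h\ge1$, so that $\kappa\ge10^4$. Let $q=10^{-3}$.

For each integer $r\ge1$, the Poisson process $(x_\alpha)$ gives the interval $[4r,4r+4)$ intensity at least

$$\kappa\,\frac{e^{-4r}(1-e^{-4})}{8r}\ \ge\ \frac{\kappa q^r}r.$$

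By independent thinning, mark $c_r\sim\mathrm{Poisson}(\kappa q^r/r)$ points in this interval. The $c_r$ are independent. The unmarked points are independent of the marked ones, and their sum $x^\circ$ has mean at most $\kappa$.

Attach a block of $r$ items to each marked point of the $r$th interval, and number all $K=\sum_rrc_r$ items in uniformly random order. We have $\mathbb EK=\kappa q/(1-q)$ and $\operatorname{Var}K=\kappa q/(1-q)^2$. By Chebyshev's inequality, $|K-\mathbb EK|\le\mathbb EK/2$ with probability at least $1-4/(\kappa q)\ge0.6$. In particular,

$$\mathbb P(h\le K\le\kappa/600)\ge0.6.\tag{12}$$

Given $K$, the counts $(c_r)$ have probability proportional to $\prod_r(\kappa/r)^{c_r}/c_r!$, since the factor $q^K$ is fixed. So the blocks form an Ewens partition of $[K]$.

If $K\ge h$, let $\pi$ be the restriction of this partition to $[h]$. By the urn description, $\pi$ is an Ewens partition of $[h]$. For a block $b$ of $\pi$, let $y_b$ and $p_b$ be the location and the normalized weight of the marked point to which its items are attached. If $K<h$, draw $\pi$ and the values $y_b$ from an independent urn, and put $p_b=0$.

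In both cases, $\pi$ has the Ewens law on $[h]$, so it is independent of $K$. Given the weights, the marks, the numbering and $\pi$, the values $y_b$ and all the remaining locations are independent draws from $B$. This has two consequences. First, $\sum_b|b|\,\delta_{y_b}$ has the law of $\sum_{l\le h}\delta_{z_l}$. Second,

$$\mathbb E[D\mid\pi,(y_b)]=B+\sum_b\mathbb E[p_b\mid\pi]\,(\delta_{y_b}-B).$$

On the event in (12), the point attached to $b$ has size at least $4|b|$, and the marked points sum to at most $8K\le\kappa/75$. The sum $x^\circ$ is independent of $(K,\pi)$. By (12) and Jensen's inequality,

$$\mathbb E[p_b\mid\pi]\ \ge\ 0.6\;\mathbb E\frac{4|b|}{\kappa/75+x^\circ}\ \ge\ \frac{2.4\,|b|}{1.02\,\kappa}\ \ge\ \frac{2|b|}\kappa.$$

Rules 3 and 1 give $B+\frac2\kappa\sum_b|b|(\delta_{y_b}-B)\preceq D$, which is the claim for the urn.

For independent draws $y'_1,\dots,y'_h$ from $B$, take an independent Ewens partition of $[h]$ and a uniformly chosen index $l(b)$ in each block. Then $\sum_b|b|\,\delta_{y'_{l(b)}}$ has the law of $\sum_{l\le h}\delta_{z_l}$. Its conditional mean given $y'_1,\dots,y'_h$ is $\sum_l\delta_{y'_l}$. Rule 1 and transitivity finish part (i).

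**Part (ii).** We may assume $h\ge1$. Let $\widehat D$ be the empirical measure of $z_1,\dots,z_h$. Then $Q=\omega B+(1-\omega)\widehat D$, with

$$\omega=\frac{(1-a)\kappa}{(1-a)\kappa+h}.$$

By rules 1 and 2, it suffices to find $\omega'\le\omega$ such that $\omega'B+(1-\omega')\widehat D\preceq D$. If $h\le10^{-4}\kappa$, part (i) gives this with $\omega'=1-2h/\kappa$.

Otherwise let $h_1=\lceil a(\kappa+h)\rceil$ and $\kappa'=\kappa+h-h_1$. Since $a\kappa\ge1$ and $h>4a\kappa$, we have $h_1\le2a(\kappa+h)\le h$. Also $\kappa'\ge(\kappa+h)/2$, so $x=h_1/\kappa'$ lies in $[a,10^{-4}]$.

Fix $J\subseteq[h]$ of size $h_1$, and condition on the draws outside $J$. Then $D\sim\mathrm{DP}(\kappa',B')$, with $B'=(\kappa B+\sum_{l\notin J}\delta_{z_l})/\kappa'$. Part (i), applied conditionally, gives

$$(1-2x)B'+\frac2{\kappa'}\sum_{l\in J}\delta_{z_l}\preceq D.$$

By rule 2, the average of the left side over all such $J$ is also $\preceq D$. This average gives equal weight to all draws, so it equals $\omega'B+(1-\omega')\widehat D$ with

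$$\omega'=(1-2x)\frac\kappa{\kappa'}=(1-2x)(1+x)\frac\kappa{\kappa+h}\le(1-a)\frac\kappa{\kappa+h}\le\omega.\qquad∎$$

### A.2 Proof of Lemma 8

For linear functionals, sub-Gaussian bounds of this kind are known (Marchal and Arbel, 2017). In general, reveal the draws one at a time and consider the Doob martingale of $\Phi$.

Couple two values of the $l$th draw of an urn by using the same later copying choices and fresh values. The two sequences then differ only at draw $l$ and its descendants. The expected number of these among the first $h$ draws is

$$\prod_{i=l}^{h-1}\Big(1+\frac1{\kappa+i}\Big)=\frac{\kappa+h}{\kappa+l}.$$

So, given the past, the martingale increment lies in an interval of length $c(\kappa+h)/(\kappa+l)$. Hoeffding's lemma gives the variance proxy

$$\frac{dc^2}4\sum_{l=1}^h\Big(\frac{\kappa+h}{\kappa+l}\Big)^2\le\frac{dc^2(\kappa+h)^2}4\Big(\frac1\kappa-\frac1{\kappa+h}\Big)=\frac{dc^2h(\kappa+h)}{4\kappa}.$$

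Apply this to $F^*$ of the empirical law, with $c=1/(dh)$, and let $h\to\infty$. Each $D_j$ is discrete, so its empirical measures converge to it in total variation. Bounded convergence gives $\operatorname{Var}F^*(D)\le1/(4d\kappa)$.

The same argument applies to $D\mapsto F_D(\theta)$ for a fixed $\theta$. Using it under the posterior, whose parameter is $\kappa+h$, proves the last claim. ∎

### A.3 Proof of Lemma 9

Let $A_0$ be the given learner. In this proof $\kappa=10^4m$, and $\zeta=(d\kappa)^{-1/2}\le\eta/100$. For a law $B$ of the family, let $\Delta(B)=F^*(B)-\mathbb E_{\Pi_B}F^*(D)\ge0$.

**The Jensen Gap Is Small.** Run $A_0$ on $m$ draws per task under $\Pi_B$, and call its output $\theta$. Let $Q$ be as in Lemma 7(i), with $h_j=m$. The posterior mean is $\bar D=(1-\beta)B+\beta Q$, where $\beta=\kappa/(2(\kappa+m))\le1/2$. So $F_{\bar D}(\theta)\ge(1-\beta)F^*(B)+\beta F^*(Q)$. As $\mathbb EF^*(Q)\ge\mu$,

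$$F_D(\theta)-F^*(D)\ge\tfrac12\Delta(B)-\Xi,$$

where

$$\Xi=|F_D(\theta)-F_{\bar D}(\theta)|+|F^*(D)-\mu|+|F^*(Q)-\mathbb EF^*(Q)|.$$

By Lemma 8, each of these three terms has mean at most $\zeta/2$. With probability at least $1/2$, the excess risk is at most $\eta$, and then $\Xi\ge\Delta(B)/2-\eta$. Hence

$$\Delta(B)\le2\eta+6\zeta\qquad\text{for every law }B\text{ of the family}.\tag{13}$$

**The Learner.** The input has $\kappa$ entries $z_{j,l}$ per task, drawn from a law $D$ of the family. Its empirical law $P$ is in the family almost surely. In one *run*, sample $m$ positions per task with replacement, and apply $A_0$ to the entries at those positions. The learner repeats independent runs until the output $\theta$ satisfies $F_P(\theta)\le F^*(P)+\eta$, and returns that output. Given the data, each run is accepted with probability at least $1/2$.

**One Run.** Let $J_j$ be the set of positions used in task $j$, and put $Q_j=D_j+\frac2\kappa\sum_{l\in J_j}(\delta_{z_{j,l}}-D_j)$. Then

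$$P_j=\tfrac12D_j+\tfrac12Q_j+\frac1\kappa\sum_{l\notin J_j}(\delta_{z_{j,l}}-D_j).$$

Given the positions, the unused entries are independent of $\theta$. So the last sum contributes to $F_P(\theta)$ a term of $L^2$ norm at most $\zeta/2$.

Given the positions, $F^*(Q)$ has mean at least $F^*(D)-\Delta(D)$, by Lemma 7(i) for independent draws with base $D$. Its conditional variance is at most $\zeta^2$, by bounded differences. Since $F_Q(\theta)\ge F^*(Q)$,

$$0\le F_D(\theta)-F^*(D)\le2\big(F_P(\theta)-F^*(D)\big)+\Delta(D)+\xi',\tag{14}$$

where $\xi'\ge0$ and $\|\xi'\|_2\le2\zeta$.

**The Accepted Run.** The joint law of the data and the accepted run has density at most $2$ with respect to that of the data and a single run. So (14) holds for $\hat\theta$ with $\|\xi'\|_2\le3\zeta$.

Let $y=F_P(\hat\theta)-F^*(D)$ and $\xi''=|F^*(P)-\mathbb EF^*(P)|$. Bounded differences give $\|\xi''\|_2\le\zeta/2$. By (14), the acceptance rule and $\mathbb EF^*(P)\le F^*(D)$,

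$$-\tfrac12\big(\Delta(D)+\xi'\big)\le y\le\eta+\xi''.$$

With (13), this gives $\|y\|_2\le2\eta+5\zeta\le3\eta$. Inserting $y\le\eta+\xi''$ into (14) gives $\|F_D(\hat\theta)-F^*(D)\|_2\le4\eta+10\zeta\le5\eta$. ∎

## B Proofs for Section 4

**Part (i).** At $\tau=0$, Theorem 3(a) gives $\sup_D\mathcal I_D^{\rm ind}\ge c_1n/2$. So some law has $\sum_iI(X_i;U_i)\ge c_1n/4$. Each term is at most one bit, and hence at most its square root.

**Part (ii).** The bound for a fresh record is Hoeffding's inequality for its $L$ entries. For the training records, take $B$ from Proposition 6, and let $J=\{i:g_i>\gamma\}$ be the flagged set. If $|J|\le s$, then (7) and (8) give

$$s\varepsilon=n\gamma\ \ge\ \sum_{i\notin J}g_i\ \ge\ asR-\Upsilon,\qquad\Upsilon=2s\mathcal E+|\xi|+\max_{|J'|\le s}\Xi_{J'}\ \ge0.$$

The maximum is over at most $2^n$ variables with variance proxy $s/(2L)$. Its mean is therefore at most $\sqrt{ns/L}\le n\gamma=s\varepsilon$. Likewise $\mathbb E|\xi|\le\sqrt{n/L}\le s\varepsilon$, so $\mathbb E\Upsilon\le6s\varepsilon$.

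By Markov's inequality and (6), with probability at least $1/8$ we have both $\Upsilon<48s\varepsilon$ and $asR>50s\varepsilon$. On this event the displayed inequality fails, so $|J|>s$. The probability is an average over the prior, so it is at least $1/8$ at some law of the family.

**Part (iii).** By (6) and (7), the prior average of $\sum_i\mathbb Eg_i$ is at least $s\varepsilon$. So some law $D$ and some index $i$ have $\mathbb E_Dg_i\ge\gamma$.

Let $g_i'=F_D(\hat\theta)-f(\hat\theta,Z_i^{\rm gh})$. It is centred with variance at most $1/(4L)$, so $\mathbb E(g_i')_+=\mathbb E(g_i')_-\le1/(4\sqrt L)$. Flipping $U_i$ exchanges the training record with its ghost and changes one record of the training set. Privacy, applied to functions with values in $[0,1]$, therefore gives

$$\mathbb E(g_i)_+\le e^{\varepsilon_{\rm DP}}\,\mathbb E(g_i')_++\delta,\qquad\mathbb E(g_i)_-\ge e^{-\varepsilon_{\rm DP}}\,\mathbb E(g_i')_--\delta.$$

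Subtracting, $\gamma\le\sinh(\varepsilon_{\rm DP})/(2\sqrt L)+2\delta$. ∎
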